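\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}
\title{\bf Conservation of the Hamiltonian for Two-Input\\ Control Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider driftless optimal control problems with two inputs, quadratic cost and smooth bracket generating vector fields in dimension $n\ge2$. We determine those whose Hamiltonian is constant along all normal extremals with small adjoint variable, on a compact time scale that has at least three points and is not an interval. On a uniform grid they are exactly the problems equivalent to a bilinear one whose two matrices commute ($n=2$) or satisfy Clifford relations ($n\ge3$). On any other such time scale only planar problems with constant coefficients remain. The bilinear problems above are also exactly those that conserve the unshifted Hamiltonian on a time scale with a gap. They exist in every dimension, and we give normal forms for $n\ge3$. The kinematic car is not among them in any coordinates, but the car with an odometer is, in suitable coordinates.
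\end{abstract}

\noindent{\bf AMS Subject Classifications:} 49K05, 34N05, 39A12, 53C17.

\noindent{\bf Keywords:} Time scales, optimal control, conservation laws, bilinear systems.

\section{Introduction}

In continuous time, invariance under time translations makes the Hamiltonian of an autonomous control problem constant along extremals. What is left of this law when time has gaps? On a grid, the extremal equations become the symplectic Euler method \cite{HLW}. By a theorem of Ge and Marsden \cite{GM}, a symplectic method that conserves the energy of a system without further integrals follows its exact flow up to a change of time. One should therefore expect the law to survive only for exceptional problems.

The calculus on time scales \cite{BP} treats continuous, discrete and mixed time together, and it has its own maximum principles \cite{HZ,BT}. Malinowska and Sidi Ammi \cite{MS} formulated Noether's theorem for control problems in this setting. From its version with transformation of time they concluded that the Hamiltonian of an autonomous problem is constant, and they applied this to the kinematic car \cite[Example~4.3]{MS}. That conclusion fails in general, as Example~\ref{ex:car} below shows. Its proof uses stationarity with respect to an auxiliary control, which the original extremals need not satisfy. Anerot, Cresson and Pierret \cite{ACP} found the same difficulty in the calculus of variations and corrected the law by a nonlocal term. Bourdin and Dhar \cite{BD} recovered constancy for sampled-data controls by optimizing the sampling times, and Rumpf and Wirth \cite{RW} bounded the step lengths of discrete geodesics. These works do not ask for which problems the law holds as stated, on a time scale fixed in advance.

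We answer this question for the class to which the car belongs: bracket generating driftless systems with two inputs and quadratic cost, in any dimension $n\ge2$. Constancy is required only of normal extremals with small adjoint variable (Definition~\ref{def:cons}). Let the time scale be compact, with at least three points and at least one gap. Unless it is a uniform grid, only planar systems with constant coefficients qualify. On a uniform grid, the planar systems that qualify are given by two commuting affine vector fields. For $n\ge3$ they are, up to an affine change of the state and an orthogonal change of the control, the bracket generating systems of the form
\begin{equation}\label{nf}
\begin{gathered}
y_1^\Delta=u_1,\qquad y_2^\Delta=u_2,\qquad
y_3^\Delta=y_1u_2-y_2u_1+\varepsilon(y_1u_1+y_2u_2),\\
\zeta^\Delta=(u_1+iu_2)R\,\bar\zeta,\qquad \zeta\in\C^N.
\end{gathered}
\end{equation}
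Here only the first $d\in\{0,1,2,3\}$ equations for $y$ are present, $n=d+2N$, $\varepsilon\in\R$, and $R$ is an invertible complex matrix. The same systems, and no others in the class, conserve the unshifted Hamiltonian on a time scale with a gap. See Theorems~\ref{thm:energy} and~\ref{thm:ham} and Proposition~\ref{prop:nf}.

The equation for $\zeta$ is a linear problem of Zakharov--Shabat type, with the control as potential. The mechanism that makes \eqref{nf} conservative, a spectral invariant preserved by a discrete step, is known from B\"acklund transformations of Gaudin models \cite{HKR,PS}. Our main contribution is the converse, Theorem~\ref{thm:rigid}, which assumes no symmetry, analyticity or polynomial structure.

\section{Preliminaries}

We use the standard notation of \cite{BP}. Throughout, $\T$ is a compact time scale with $a=\min\T<b=\max\T$. Its jump operators are $\sigma$ and $\rho$, and $\mu(t)=\sigma(t)-t$, $\nu(t)=t-\rho(t)$. A \emph{gap} is a nonempty interval $(t,\sigma(t))$. A \emph{uniform grid} is a time scale $\{a,a+h,\dots,b\}$.

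Consider the problem
\begin{equation}\label{prob}
\frac12\int_a^b(u_1^2+u_2^2)\,\Delta t\longrightarrow\min,\qquad
x^\Delta=u_1X_1(x)+u_2X_2(x),
\end{equation}
under the following standing hypothesis.
\begin{description}
\item[$(H)$] $X_1,X_2$ are $C^\infty$ vector fields on a connected open set $\Omega\subset\R^n$, $n\ge2$. Together with their iterated brackets they span $\R^n$ at every point of a dense subset of $\Omega$.
\end{description}
Put $H(x,p)=\frac12\la p,X_1(x)\ra^2+\frac12\la p,X_2(x)\ra^2$. After reversing the sign of $p$, the normal extremals in the sense of \cite{HZ,MS} are the solutions $(x,p):\T\to\Omega\times\R^n$ of
\begin{equation}\label{ext}
x^\Delta=H_p(x,p^\sigma),\qquad p^\Delta=-H_x(x,p^\sigma),
\end{equation}
with controls $u_i=\la p^\sigma,X_i(x)\ra$. We call them simply extremals. Along an extremal, the Hamiltonian of \cite{MS} equals $-H(x,p^\sigma)=-\frac12|u|^2$. Along an abnormal extremal it vanishes, so there is nothing to ask.

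\begin{definition}\label{def:cons}
The \emph{Hamiltonian is conserved on $\T$} if, for each $x_0\in\Omega$, the point $(x_0,0)$ has a neighbourhood such that $H(x(t),p^\sigma(t))$ is constant on $\T\setminus\{b\}$ along every extremal with values in it. The \emph{energy is conserved on $\T$} if the same holds for $H(x(t),p(t))$ on $\T$.
\end{definition}

We identify $\R^n$ with $\R^n\times\{0\}\subset\R^{n+1}$ and write $\hat x=(x,1)$. An affine vector field is then a map $x\mapsto A\hat x$, where the matrix $A$ has zero last row.

\begin{definition}\label{def:special}
Problem \eqref{prob} is \emph{special} if there are affine vector fields $A_1\hat x$, $A_2\hat x$ such that $H=\frac12\la p,A_1\hat x\ra^2+\frac12\la p,A_2\hat x\ra^2$ on $\Omega\times\R^n$ and
\[
A_1A_2=A_2A_1\quad\text{if }n=2,\qquad
A_1^2=A_2^2,\ \ A_1A_2=-A_2A_1\quad\text{if }n\ge3.
\]
\end{definition}

\begin{remark}
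The condition on $H$ says that the two pairs of vector fields differ by an orthogonal change of the control, which may depend on $x$. Such a change does not alter the problem on any time scale. A nonlinear change of the state does alter it when $\T$ has a gap.
\end{remark}

We now describe the passage through a gap of length $\mu$. Given $(x,P)$, put
\[
p=P+\mu H_x(x,P),\qquad X=x+\mu H_p(x,P).
\]
Locally in $x$, and for small $\mu p$, the formulas
\[
\Phi_\mu(x,p)=(X,P),\qquad K_+^\mu(x,p)=H(x,P)=K_-^\mu(X,P)
\]
define a map $\Phi_\mu$ and functions $K_\pm^\mu$, with $K_-^\mu\circ\Phi_\mu=K_+^\mu$. Since $H$ is quadratic in $p$, multiplying $p$ by a constant has the same effect as multiplying $\mu$ by it; for instance $K_\pm^\mu(x,\lambda p)=\lambda^2K_\pm^{\lambda\mu}(x,p)$. We write $\{F,G\}=F_x\cdot G_p-F_p\cdot G_x$ and $\dot F=\{F,H\}$, and we put
\begin{equation}\label{E12}
E_1=H_x\cdot H_p,\qquad E_2=(E_1)_p\cdot H_x-\tfrac12H_{pp}(H_x,H_x).
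\end{equation}

\begin{lemma}\label{lem:jump}
\begin{itemize}
\item[(i)] Let $t_0\in\T$ and let $\mathcal U$ be a neighbourhood of $(x_0,0)$. Every point close enough to $(x_0,0)$ is the value at $t_0$ of an extremal with values in $\mathcal U$.
\item[(ii)] We have
\begin{align*}
K_+^\mu&=H-\mu E_1+\mu^2E_2+O(\mu^3),\\
K_-^\mu&=H-\mu E_1+\mu^2(E_2+\tfrac12\dot E_1)+O(\mu^3).
\end{align*}
\item[(iii)] For every smooth $F(x,p)$ we have $\partial_\mu(F\circ\Phi_\mu)=\{F,K_-^\mu\}\circ\Phi_\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write \eqref{ext} as an integral equation in $C(\T,\R^{2n})$ with data at $t_0$. Its linearization at the constant solution $(x_0,0)$ is
\[
(\delta x,\delta p)\mapsto\Bigl(\delta x-\int_{t_0}^{t}H_{pp}(x_0)\,\delta p^\sigma\Delta s,\ \delta p\Bigr).
\]
This map is invertible, so the implicit function theorem applies.

(ii) Expand $K_+^\mu(x,P+\mu H_x)=H=K_-^\mu(x+\mu H_p,P)$ in $\mu$, and use $\dot E_1=H_{xx}(H_p,H_p)-H_{pp}(H_x,H_x)$.

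(iii) This is the Hamilton--Jacobi property of generating functions \cite[Section~VI.5]{HLW}. It expresses the identity
$P\cdot dX-K_-^\mu\,d\mu-p\cdot dx=d\bigl(\mu(P\cdot H_p-H)\bigr)$.
\end{proof}

\section{Problems with Two Additional First Integrals}

Both conservation laws will force $E_1$ and $E_2$ to be first integrals of the continuous-time problem. In this section we show that this already determines the problem.

\begin{theorem}\label{thm:rigid}
Assume $(H)$. If $\dot E_1=\dot E_2=0$, then problem \eqref{prob} is special.
\end{theorem}

It suffices to show that every nonempty open subset of $\Omega$ contains one on which the problem is special. Indeed, the third derivatives of $H$ in $x$ then vanish on a dense set, so $H$ is a single polynomial on $\Omega$. We may thus work on a small connected open set $M$, which we shrink freely. By $(H)$ we may assume that on $M$ the fields $X_1,X_2$ are independent and bracket generating, and that $X_1,X_2,[X_1,X_2]$ are independent if $n\ge3$.

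We first introduce a rotating frame. Let $Z_0=(X_1-iX_2)/\sqrt2$, and let $\omega$ be a complex function on $M$, to be chosen later. On $M\times S^1$, with angle $\theta$, put
\[
\Theta=-i\partial_\theta,\qquad Z=e^{i\theta}(Z_0-\omega\Theta),\qquad W=\bar Z,\qquad T=[Z,W].
\]
Then $[\Theta,Z]=Z$, $[\Theta,W]=-W$, $\bar\Theta=-\Theta$ and $\bar T=-T$. A function $f$ has \emph{weight} $k$ if $\Theta f=kf$. A function of weight $0$ annihilated by $Z$ and $W$ is constant.

Vector fields act as differential operators on the vector-valued function $x$. For example,
\[
Zx=e^{i\theta}Z_0,\qquad Z^2x=e^{2i\theta}(DZ_0\cdot Z_0-\omega Z_0).
\]
A vector field $Y$ with $Yx=0$ is a multiple of $\Theta$. For an operator $\mathcal D$, we write $\la\mathcal D\ra$ for the linear form $\la p,\mathcal Dx\ra$, and we put $z=\la Z\ra$, $w=\la W\ra$, $\tau=\la T\ra$. Identities that are polynomial in $p$ remain true for complex $p$.

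We have $H=zw$. Lift the Hamiltonian flow to $M\times S^1$ with velocity $wZ+zW$. Since $\dot p=-H_x$, for any function $f$ and vector field $Y$ on $M\times S^1$ we get
\begin{equation}\label{flow}
\dot f=wZf+zWf,\qquad \tfrac{d}{dt}\la Y\ra=w\la[Z,Y]\ra+z\la[W,Y]\ra.
\end{equation}
In particular, $\dot z=-z\tau$ and $\dot w=w\tau$. Finally, with $q=ZH=w\la Z^2\ra+z\la ZW\ra$,
\begin{equation}\label{Eq}
E_1=wq+z\bar q,\qquad \tfrac12H_{pp}(H_x,H_x)=q\bar q.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} for $n=2$]
Choose $\omega$ so that $[Z_0,\bar Z_0]=\bar\omega Z_0-\omega\bar Z_0$. Then $T=\mathcal K\Theta$ with $\mathcal K$ real, and $\dot z=\dot w=0$. Write
\[
Z^2x=(\alpha-2\beta)Zx+\kappa Wx,\qquad ZWx=WZx=\bar\beta Zx+\beta Wx,
\]
where $\alpha,\beta$ have weight $1$ and $\kappa$ has weight $3$. Put $\delta=3\beta-\alpha$ and $\xi=Z\beta$. The two components of $[Z,W]Zx=\mathcal KZx$ are
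\begin{equation}\label{flat}
\mathcal K=Z\bar\beta+2W\beta-W\alpha+|\beta|^2-|\kappa|^2,\qquad
\xi-W\kappa+\beta\delta+\kappa\bar\delta=0.
\end{equation}
Now $q=\kappa w^2+(\alpha-\beta)zw+\bar\beta z^2$, and \eqref{E12} and \eqref{Eq} give
\begin{align*}
E_1&=\kappa w^3+\alpha w^2z+\bar\alpha wz^2+\bar\kappa z^3,\\
E_2&=q\,\partial_zE_1+\bar q\,\partial_wE_1-q\bar q
=e_0w^4+e_1w^3z+e_2w^2z^2+\bar e_1wz^3+\bar e_0z^4,
\end{align*}
where
\[
e_0=\kappa(\alpha+2\beta),\quad e_1=\alpha^2+\beta^2+\kappa(4\bar\alpha-2\bar\beta),\quad
e_2=5|\kappa|^2+3|\alpha|^2-2|\beta|^2.
\]
The equation $\dot E_1=0$ says that
\[
Z\kappa=0,\qquad W\kappa=-Z\alpha,\qquad W\alpha=i\eta\ \text{ with $\eta$ real}.
\]
As $\mathcal K$ is real, \eqref{flat} gives $W\beta=r+i\eta$ with $r$ real. Hence
\[
\mathcal K=3r+|\beta|^2-|\kappa|^2,\qquad W\delta=3r+2i\eta.
\]
The equation $\dot E_2=0$ says that $Ze_0=We_0+Ze_1=We_1+Ze_2=0$. Shrinking $M$, we have two cases.

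Suppose that $\kappa\equiv0$. Then $Z\alpha=0$, $\xi=-\beta\delta$ and $Ze_1=2\beta\xi=0$. So $\xi=0$, and we may assume that $\beta\equiv0$ or $\delta\equiv0$. In both cases $r=\eta=0$. Therefore $0=T\beta=\mathcal K\beta=|\beta|^2\beta$, and $\mathcal K=0$.

Suppose that $\kappa$ has no zeros. From $Ze_0=0$ we get $Z\alpha=-2\xi$. Hence $W\kappa=2\xi$, $Z\delta=5\xi$ and $\xi=\beta\delta+\kappa\bar\delta$. The other two equations become
\begin{equation}\label{two}
2\delta\xi+i\eta\kappa=0,\qquad i\eta(\beta+\delta)-2\bar\delta\xi=0.
\end{equation}
Multiplying them by $\bar\delta$ and $\delta$ and adding, we find $\eta(\xi+\delta^2)=0$. On the open set where $\eta\ne0$ we thus have
\[
\xi=-\delta^2,\qquad 2\delta^3=i\eta\kappa,\qquad \beta\delta+\kappa\bar\delta+\delta^2=0.
\]
Applying $Z$ to the last relation and using all three, we obtain $\kappa(5|\delta|^2+3r-5i\eta)=0$. This is impossible, so $\eta\equiv0$. By \eqref{two} we have $\delta\xi=0$. Since $\xi$ vanishes wherever $\delta$ does, $\xi\equiv0$. Then $3\mathcal K\kappa=T\kappa=0$, so $\mathcal K=0$ and $3r=|\kappa|^2-|\beta|^2$. Finally $0=T\beta=Zr=-\beta r/3$. As $r=W\beta$, this forces $r\equiv0$.

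In both cases $[Z,W]=0$, and $Z,W$ annihilate $\alpha,\beta,\kappa$. Take an integral surface $\theta=\theta(x)$ of $Z,W$. On it, $Z=(Y_1-iY_2)/\sqrt2$ for commuting real fields with $Y_jY_kx=\sum_lc_{jk}^lY_lx$, where the $c_{jk}^l$ are constant. The function $f=Y_ix$ then satisfies $Y_jY_kf=\sum_lc_{jk}^lY_lf$, which says that its Hessian vanishes. So $Y_1,Y_2$ are commuting affine fields.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} for $n\ge3$]
Now $z,w,\tau$ are independent linear forms. We use the symbol $\equiv$ for congruence of vectors modulo the span of $Zx$ and $Wx$. Thus $Tx\not\equiv0$.

\medskip\noindent\emph{Step 1: the integral $E_1$.}
By \eqref{Eq},
\[
E_1=w^2\la Z^2\ra+zw\,\ell+z^2\la W^2\ra,\qquad \ell=\la ZW+WZ\ra.
\]
Let $Y$ be a vector field with $Yx=Z^2x$. By \eqref{flow}, the equation $\dot E_1=0$ gives
\[
2\tau\la Y\ra+w\la[Z,Y]\ra=0\pmod z.
\]
Hence $\la Y\ra=\kappa w\pmod z$ for some function $\kappa$. Substituting this back, we get $3\kappa\tau+(Z\kappa)w=0\pmod z$, so $\kappa=0$. Thus $DZ_0\cdot Z_0$ is a multiple of $Z_0$, and we can choose $\omega$ so that
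\begin{equation}\label{Z2}
Z^2x=W^2x=0.
\end{equation}
Now $E_1=zw\ell$, so $\dot\ell=0$. Let $C_0$ be the real vector field on $M$ with $C_0x=(ZW+WZ)x$. By \eqref{flow}, we have $[C_0,Z]x=\phi Zx$ and $[C_0,W]x=-\phi Wx$ for an imaginary function $\phi$ of weight $0$. The real field $C=C_0-\phi\Theta$ commutes with $\Theta$ and satisfies
\[
Cx=(ZW+WZ)x,\qquad [C,Z]=s\Theta,\qquad [C,W]=-\bar s\Theta
\]
for some function $s$. Consequently, if $f$ has weight $k$, then
\begin{equation}\label{CZZ}
CZ^2f=Z^2Cf+(2k+1)sZf+k(Zs)f.
\end{equation}
For $f=x$ this gives
\begin{equation}\label{Z3W}
Z^3Wx+Z^2WZx=-sZx.
\end{equation}

\medskip\noindent\emph{Step 2: the integral $E_2$.}
Since $q=z\la ZW\ra$, formula \eqref{E12} gives
\[
E_2=zw\bigl(\ell^2+w\la ZC\ra+z\la WC\ra-\la ZW\ra\la WZ\ra\bigr).
\]
Here $4\la ZW\ra\la WZ\ra=\ell^2-\tau^2$ and $2ZCx=3Z^2Wx-[Z,T]x$. It follows that
\[
\tau^2-2w\la[Z,T]\ra+2z\la[W,T]\ra+6Q,\qquad\text{where } Q=w\la Z^2W\ra+z\la W^2Z\ra,
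\]
is a first integral. Put
\[
\Sigma=[Z,[Z,T]]=Z^3W-3Z^2WZ+3ZWZ^2-WZ^3.
\]
Differentiating the integral by \eqref{flow} and using $[Z,[W,T]]=[W,[Z,T]]$, we get
\begin{equation}\label{main}
w^2\la\Sigma\ra+z^2\la\bar\Sigma\ra=3\dot Q.
\end{equation}
By \eqref{flow}, the derivative of any linear form lies in the ideal $(z,w)$. So \eqref{main} shows that $\tau(w\la Z^2W\ra-z\la W^2Z\ra)$ lies in $(z,w)^2$. Hence $Z^2Wx=cZx+\chi Wx$ for some functions $c$ and $\chi$, with $c$ of weight $0$, and
\[
Q=\chi w^2+(c+\bar c)zw+\bar\chi z^2.
\]
Reducing \eqref{main} modulo $z$, we find $\Sigma x\equiv6\chi Tx$. On the other hand, \eqref{Z3W} gives
\[
\Sigma x=4Z^3Wx+3sZx\equiv4\chi ZWx.
\]
Thus $ZWx\equiv3WZx$ wherever $\chi\ne0$. Together with its conjugate, this would give $Tx\equiv0$. Therefore $\chi=0$, that is,
\begin{equation}\label{c}
Z^2Wx=cZx,\qquad W^2Zx=\bar cWx.
\end{equation}
Now \eqref{main} yields $\Sigma x=3Z(c+\bar c)\,Zx$. Comparing the two expressions for $\Sigma x$, we obtain
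\begin{equation}\label{Sigma}
3s=3Z\bar c-Zc,\qquad \Sigma=3Z(c+\bar c)\,Z+\psi\Theta
\end{equation}
for some function $\psi$. By \eqref{Z3W} we have $Z^2WZx=-(s+Zc)Zx$. Applying $\Sigma$ to $Zx$ therefore shows that $\psi=-Z(s+Zc)$.

\medskip\noindent\emph{Step 3: $c$ is a real constant and $s=0$.}
We compute $V=Z^2WZWx-cZWZx$ in two ways. Applying $C$ to $Z^2Wx=cZx$, and using \eqref{CZZ} with $f=Wx$, we get
\[
V=(Cc+c^2-|c|^2)Zx+(Zs-Z^2\bar c)Wx+(s-2Z\bar c)ZWx.
\]
Applying the two expressions for the operator $\Sigma$ to $Wx$, we get
\[
-3V+(3ZWc-WZc)Zx+2(Zc)WZx=3Z(c+\bar c)\,ZWx-\psi Wx.
\]
Eliminate $V$. By \eqref{Sigma}, the result reduces modulo $Zx,Wx$ to $(Zc)Tx\equiv0$. Hence $Zc=0$ and $s=Z\bar c$. The coefficients of $Wx$ and $Zx$ then give
\begin{equation}\label{Cc}
\psi=-Zs=0,\qquad Cc=ZWc-c^2+|c|^2.
\end{equation}
In particular $\Sigma=3sZ$. Apply this to $\bar c$, which satisfies $W\bar c=Z^2\bar c=0$. We find $Z^2WZ\bar c=-s^2$. The conjugate of \eqref{Cc} now gives $Z^2C\bar c=-3s^2$, whereas \eqref{CZZ} gives $Z^2C\bar c=-s^2$. Thus $s=0$. So $Zc=Wc=0$ and $c$ is constant, and it is real by \eqref{Cc}.

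From now on $C$ commutes with $Z$ and $W$, hence with the complex Lie algebra $\g$ that they generate. Relations \eqref{Z2} and \eqref{c} give
\begin{equation}\label{table}
\begin{aligned}
2ZWx&=(C+T)x,& ZTx&=(2c-C)Zx,& TZx&=(C-c)Zx,\\
2WZx&=(C-T)x,& WTx&=(C-2c)Wx,& T^2x&=(C-2c)Cx.
\end{aligned}
\end{equation}
Let $\sC(x)$ be the Jacobian matrix of the function $Cx$ on $M$. Then
\begin{equation}\label{jac}
CYx=YCx=\sC\,Yx\qquad(Y\in\g).
\end{equation}

\medskip\noindent\emph{Step 4: $c=0$.}
Let $Z_k=(\operatorname{ad}T)^kZ$ for $k\ge0$; in this step $Z_0$ stands for $Z$. By \eqref{table} and induction, $Z_kx=f_k(C)Zx$ and $Z_kTx=g_k(C)Zx$ for polynomials in a variable $\gamma$ given by
\[
\binom{f_k}{g_k}=\Lambda^k\binom{1}{2c-\gamma},\qquad
\Lambda=\begin{pmatrix}\gamma-c&-1\\ \gamma(2c-\gamma)&\gamma-c\end{pmatrix}.
\]
We have $\Lambda^2-2(\gamma-c)\Lambda+c^2=0$ and $f_1=2\gamma-3c$, so $f_k$ has degree $k$. Thus each $C^kZx$ is a linear combination of the $Z_jx$, and \eqref{jac} gives $C^kZx=\sC^kZx$.

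Fix a point, and let $\mathcal E\subset\C^{2n}$ be spanned by the values of the pairs $(Z_kx,Z_kTx)$. This space is invariant under $\Lambda=\Lambda(\sC)$. It lies in the graph of the Jacobian matrix of $Tx$, because $Tx$ has weight $0$.

Suppose that $c\ne0$. Then $2(\sC-c)=\Lambda+c^2\Lambda^{-1}$, so $\mathcal E$ is also invariant under $\sC$. Together with $v=(Zx,(2c-\sC)Zx)$ it therefore contains
\[
\Lambda v-(2\sC-3c)v=\bigl(0,\ 2c(2c-\sC)Zx\bigr).
\]
As $\mathcal E$ lies in a graph, $(C-2c)Zx=0$, and this holds at every point. By conjugation and \eqref{table}, both $Tx$ and $(C-2c)x$ are annihilated by $Z$ and $W$. So they are constant, and $0=T(C-2c)x=-2cTx$. This is a contradiction.

\medskip\noindent\emph{Step 5: construction of the affine frame.}
Let $\mathcal V$ be the span, over the constants, of the functions $C^kx$, $C^kZx$, $C^kWx$, $C^kTx$, $k\ge0$. By \eqref{table} with $c=0$, it is invariant under $Z$ and $W$, and on $\mathcal V$ we have
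\[
Z^2=W^2=0,\qquad ZW+WZ=C,\qquad [T,Z]=2CZ,\qquad [T,W]=-2CW.
\]
Hence $\g$ acts on $\mathcal V$ as the span of the operators $C^kZ$, $C^kW$, $C^kT$. By \eqref{jac} and induction, $YC^kx=\sC^kYx$ for $Y\in\g$. The vectors $Yx$ span $\C^n$, so $C^kx$ has Jacobian matrix $\sC^k$. It follows that $C$ acts as multiplication by $\sC$ on the functions $C^kx$ with $k\ge1$, as it does on the functions $Yx$.

Consider the immersion $F=(x,Zx,Wx)$. At each point let $\Gamma\subset\C^{3n}$ be the space of values of $YF$, $Y\in\g$. By the last paragraph, $\Gamma$ is invariant under $\sC$. We claim that it contains $CF$.

Suppose that this fails at some point. There $\g$ and $\Theta$ span the tangent space, so $\frac12(C-T)+\vartheta\Theta$ is the value of a field in $\g$ for some $\vartheta\in\C$. Our supposition implies $\vartheta\ne0$ and $\Theta F\notin\Gamma$. Hence $\Gamma=\{(v,Lv,L'v):v\in\C^n\}$ for matrices $L,L'$ that commute with $\sC$. Let $e,f,g,g'$ be the values of $Zx$, $Wx$, $WZx$, $ZWx$. Applying $Z$, $W$, $T$ and $\frac12(C-T)+\vartheta\Theta$ to $F$, we get
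\[
\begin{aligned}
Le&=0,& Lf&=g,& L(g'-g)&=\sC e,& Lg&=\vartheta e,\\
L'e&=g',& L'f&=0,& L'(g'-g)&=-\sC f,& L'g&=(\sC-\vartheta)f.
\end{aligned}
\]
In particular, $L^2f=\vartheta e$ and $L'^2e=-\vartheta f$.

Let $\gamma$ be an eigenvalue of $\sC$, and pass to the nonzero space $\C^n/(\sC-\gamma)\C^n$. It is spanned by $e$, $f$ and $g'-g$. If $e$ or $f$ vanished in it, the relations above would make all four vectors vanish. So $e\ne0$ and $f\ne0$. Write $g=k_1e+k_2f+k_3(g'-g)$. Applying $L^2$ and $L'^2$ gives $k_1=k_2=0$. Applying $L$ and $L'$ then gives $\vartheta=k_3\gamma$ and $\gamma-\vartheta=-k_3\gamma$. Thus $\gamma=0$ and $\vartheta=0$, a contradiction. The claim is proved.

Therefore $\Gamma$ is the span of the values of all derivatives of $F$ along nonempty words in $Z,W$. Pass to an open set on which $\dim\Gamma$ is constant. There $\g$ spans the complexification of an involutive distribution of rank $n$ or $n+1$. The $Z$- and $W$-derivatives of the spanning functions of $\Gamma$ lie in $\Gamma$, so $\Gamma$ is constant along the leaves.

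If the rank were $n+1$, then $\Gamma$ would be locally constant. But its intersection with $\{0\}\times\C^{2n}$ would be the line spanned by $(0,Zx,-Wx)$, which varies with $\theta$. So the rank is $n$, and a leaf is locally a graph $\theta=\theta(x)$. On this leaf $\Gamma$ is a fixed graph over $\C^n$, so the function $Zx$ has a constant Jacobian matrix. Hence $Zx=(A_1-iA_2)\hat x/\sqrt2$ for two real affine fields. Finally, $Z^2x=0$ gives $(A_1-iA_2)^2=0$, that is, $A_1^2=A_2^2$ and $A_1A_2=-A_2A_1$.
\end{proof}

For a special problem with $n\ge3$ we write
\[
B=A_1^2=A_2^2,\qquad J=A_1A_2,\qquad U=u_1A_1+u_2A_2.
\]
The matrix $B$ commutes with $A_1$ and $A_2$, and $U^2=|u|^2B$. The Lie algebra generated by $A_1,A_2$ is spanned by the matrices $B^kA_1$, $B^kA_2$, $B^kJ$.

\begin{proposition}\label{prop:nf}
Assume $(H)$ and let $n\ge3$. Problem \eqref{prob} is special if and only if an affine change of the state and an orthogonal change of the control bring it to the form \eqref{nf}. Such problems exist for every $n\ge3$.
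\end{proposition}

\begin{proof}
For \eqref{nf} one checks directly that $U^2$ is $|u|^2$ times a fixed matrix, which is equivalent to the relations of Definition~\ref{def:special}.

Conversely, write $\R^{n+1}=V_0\oplus V_1$, with $B$ nilpotent on $V_0$ and invertible on $V_1\subset\R^n$. Both summands are invariant under $A_1$ and $A_2$. On $V_1$, the matrix $A_2A_1^{-1}$ is a complex structure for which $A_1$ is antilinear. This gives the equation for $\zeta$.

Let $v$ be the $V_0$-component of $\hat x$ at a point where the brackets span. Let $\mathcal A_k$ be the span of the vectors obtained from $v$ by words of length at least $k$ in $A_1,A_2$. By nilpotency, $\mathcal A_k=\mathcal A_{k+1}$ implies $\mathcal A_k=0$. The bracket condition gives $\mathcal A_1=V_0\cap\R^n$ and
\[
Bv=\bigl(f_1(B)A_1+f_2(B)A_2+f_3(B)J\bigr)v
\]
for some polynomials $f_1,f_2,f_3$.

Suppose first that $A_1v,A_2v$ are dependent modulo $\mathcal A_2$. After rotating the control, $A_2v\in\mathcal A_2$. Then $Bv$ and $Jv$ lie in $\mathcal A_3$, so $\mathcal A_2=0$. This gives $d\le1$.

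Otherwise $f_1(0)=f_2(0)=0$, and $(B+\varepsilon J)v\in\mathcal A_3$ with $\varepsilon=-f_3(0)$. Applying $A_1$ and $A_2$, we see that $BA_1v+\varepsilon BA_2v$ and $BA_2v-\varepsilon BA_1v$ lie in $\mathcal A_4$. Hence $\mathcal A_3=0$. The coordinates given by $v+y_1A_1v+y_2A_2v-y_3Jv$ yield \eqref{nf} with $d=3$, or with $d=2$ if $Jv=0$.

For existence, take $R=\operatorname{diag}(r_1,\dots,r_N)$ with $0<r_1<\dots<r_N$. The projections onto the $y$-block and onto each $\zeta_j$ are polynomials in $B$. So the Lie algebra splits along these blocks, and it acts on each $\zeta_j$ as $\mathfrak{sl}_2(\R)$. The brackets therefore span wherever all $\zeta_j\ne0$.
\end{proof}

\section{Conservation without Shift of the Adjoint Variable}

\begin{theorem}\label{thm:energy}
Assume $(H)$ and let $\T$ have a gap. The energy is conserved on $\T$ if and only if problem \eqref{prob} is special. In that case $H(x(t),p(t))$ is constant along every extremal, small or not, on every time scale.
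\end{theorem}

\begin{proof}
Suppose that the energy is conserved and that $\T$ has a gap of length $h$. By Lemma~\ref{lem:jump}(i), we have $H\circ\Phi_h=H$ near each point $(x_0,0)$. By scaling, $H\circ\Phi_\mu=H$ for all small $\mu\ge0$. Lemma~\ref{lem:jump}(iii) gives $\{H,K_-^\mu\}=0$, and Lemma~\ref{lem:jump}(ii) gives $\dot E_1=\dot E_2=0$. So the problem is special by Theorem~\ref{thm:rigid}.

Conversely, let the problem be special, and use the controls $u_i=\la p^\sigma,A_i\hat x\ra$. Along an extremal, for any matrix $A$ with zero last row,
\[
\la p,A\hat x\ra=\la p^\sigma,(I+\mu U)A\hat x\ra,\qquad
\la p,A\hat x\ra^\Delta=\la p^\sigma,(AU-UA)\hat x\ra.
\]
If $n=2$, both functions $\la p,A_i\hat x\ra$ are therefore constant.

If $n\ge3$, put $m_\lambda(A)=\la p,A(I-\lambda B)^{-1}\hat x\ra$ for small $\lambda$. We prove that
\begin{equation}\label{spec}
S_\lambda=m_\lambda(A_1)^2+m_\lambda(A_2)^2-\lambda\,m_\lambda(J)^2
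\end{equation}
is constant. This suffices, because $S_0=2H(x,p)$. Let $\tilde m$ denote $m_\lambda$ with $p$ replaced by $p^\sigma$. The rule $(f^2)^\Delta=(f+f^\sigma)f^\Delta$ gives
\[
\bigl(m_\lambda(A)^2\bigr)^\Delta=\bigl(2\tilde m(A)+\mu\,\tilde m(AU+UA)\bigr)\,\tilde m(AU-UA).
\]
The Clifford relations give
\begin{gather*}
A_iU+UA_i=2u_iB,\qquad [A_1,U]=2u_2J,\qquad [A_2,U]=-2u_1J,\\
JU=-UJ=B(u_2A_1-u_1A_2).
\end{gather*}
Since $\tilde m(A_i-\lambda BA_i)=u_i$, we obtain
\[
S_\lambda^\Delta=4\tilde m(J)\bigl(u_2\,\tilde m(A_1-\lambda BA_1)-u_1\,\tilde m(A_2-\lambda BA_2)\bigr)=0.\qedhere
\]
\end{proof}

\section{Conservation with Shift of the Adjoint Variable}

We turn to the Hamiltonian considered in \cite{MS}. It is always conserved if $\T$ is an interval or has only two points.

\begin{theorem}\label{thm:ham}
Assume $(H)$, and let $\T$ have a gap and at least three points.
\begin{itemize}
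\item[(i)] If $\T$ is a uniform grid, the Hamiltonian is conserved on $\T$ if and only if problem \eqref{prob} is special.
\item[(ii)] If $\T$ is not a uniform grid, the Hamiltonian is conserved on $\T$ if and only if $n=2$ and $H$ does not depend on $x$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the Hamiltonian is conserved, and let $t\in\T$ with $a<t<b$. Along a small extremal, its value at $t$ is $K_+^{\mu(t)}(x(t),p(t))$. Its value at $\rho(t)$, or its left limit if $t$ is left-dense, is $K_-^{\nu(t)}(x(t),p(t))$. By Lemma~\ref{lem:jump}(i),
\begin{equation}\label{KK}
K_-^{\nu(t)}=K_+^{\mu(t)}\qquad\text{near each point }(x_0,0).
\end{equation}

(ii) If $\mu(t)=\nu(t)$ for all such $t$, then a gap has neighbouring gaps of the same length, and $\T$ is a uniform grid. So $\mu(t)\ne\nu(t)$ for some $t$. By Lemma~\ref{lem:jump}(ii) and scaling, the terms of degree three and four in $p$ in \eqref{KK} give $E_1=0$ and $E_2=0$. Hence
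\[
0=H_{pp}(H_x,H_x)=\la H_x,X_1\ra^2+\la H_x,X_2\ra^2.
\]
Thus $X_1$ and $X_2$ annihilate $H(\cdot,p)$, and $(H)$ implies that $H$ does not depend on $x$. The fields $X_1,X_2$ then span a fixed subspace, so $n=2$. Conversely, if $H$ does not depend on $x$, then $p$ is constant.

(i) By \eqref{KK} and scaling, $K_-^\mu=K_+^\mu=:K$ for all small $\mu\ge0$. Hence $K\circ\Phi_\mu=K$. Differentiate this identity three times in $\mu$, using Lemma~\ref{lem:jump}(iii) and writing a prime for $\partial_\mu$:
\begin{gather*}
K'\circ\Phi_\mu=K',\qquad (K''+\{K',K\})\circ\Phi_\mu=K'',\\
\bigl(K'''+2\{K'',K\}+\{\{K',K\},K\}\bigr)\circ\Phi_\mu=K'''.
\end{gather*}
At $\mu=0$ we get $\dot E_1=0$ and then $\dot E_2=0$. By Theorem~\ref{thm:rigid}, the problem is special.

Conversely, let the problem be special and let $h$ be the step of the grid. Let $(x,p)$ be the value of a small extremal at an interior point $t$. The controls $u^-=u(\rho(t))$ and $u^+=u(t)$, taken in the affine frame, satisfy
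\[
u_i^-=\la p,A_i(I+hU^-)^{-1}\hat x\ra,\qquad u_i^+=\la p,(I+hU^+)^{-1}A_i\hat x\ra.
\]
If $n=2$, these are the same equation. It has only one small solution, so $u^-=u^+$.

If $n\ge3$, then $(I+hU)^{-1}=(I-hU)(I-\lambda B)^{-1}$ with $\lambda=h^2|u|^2$. In the complex notation $u=u_1+iu_2$, the equations become
\[
\bigl(1+h\,m_\lambda(B)\pm ih\,m_\lambda(J)\bigr)u^\pm=m_\lambda(A_1)+i\,m_\lambda(A_2),\qquad \lambda=h^2|u^\pm|^2.
\]
Taking moduli, we see that $h^2|u^-|^2$ and $h^2|u^+|^2$ both solve
\[
\lambda=h^2\,\frac{m_\lambda(A_1)^2+m_\lambda(A_2)^2}{(1+h\,m_\lambda(B))^2+h^2m_\lambda(J)^2}.
\]
The right-hand side and its derivative in $\lambda$ are $O(|p|^2)$. So this equation has only one small solution, and $|u^-|=|u^+|$.
\end{proof}

\begin{example}[Cf.\ {\cite[Example~4.3]{MS}}]\label{ex:car}
Consider the car
\begin{equation}\label{car}
x_1^\Delta=u_1\cos x_3,\qquad x_2^\Delta=u_1\sin x_3,\qquad x_3^\Delta=u_2.
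\end{equation}
On $\T=\{0,1,2\}$ it has an extremal with $p_1=1$, $p_2=0$, $p_3(1)=p_3(2)=\delta$, $x_3(0)=-\delta$ and $x_3(1)=0$. Along it, $|u(0)|^2=\cos^2\delta+\delta^2$ and $|u(1)|^2=1+\delta^2$. So the Hamiltonian is not constant.

One might try to repair this by writing the vector fields of the car in other coordinates before passing to the time scale. We show that this fails in every smooth chart, on every time scale covered by Theorem~\ref{thm:ham}.

We use the invariant $\chi$ of three-dimensional contact structures \cite{AB}. Normalize the contact form by requiring it to take the value $\pm1$ on $[X_1,X_2]$, and let $X_0$ be its Reeb field. Up to a fixed factor, $\chi$ is the norm of the Lie derivative of the sub-Riemannian metric along $X_0$. It depends neither on the coordinates nor on the orthonormal frame. For the car, $X_0=[X_1,X_2]$, $[X_1,X_0]=0$ and $[X_2,X_0]=X_1$. Thus $\chi$ is a nonzero constant.

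By Proposition~\ref{prop:nf}, a special problem with $n=3$ has $(d,N)=(3,0)$ or $(1,1)$. In the first case $X_0$ is a constant multiple of $\partial_{y_3}$, and $\chi=0$. In the second case, a rotation of $\zeta$ makes $R=k/2>0$. Put $\zeta=e^{(s+i\theta)/2}$ and $\xi=ky_1-\cos\theta$. An orthonormal frame and the Reeb field are
\[
X_1=k(\cos\theta\,\partial_\xi+\partial_s),\qquad X_2=k\,\partial_\theta,\qquad
X_0=\frac{k^2}{\sin\theta}(\partial_\xi+\cos\theta\,\partial_s).
\]
Here $[X_1,X_0]=0$ and $[X_2,X_0]=-k^2X_1/\sin^2\theta$, so $\chi$ is not constant on any open set. Hence the car is special in no chart.
\end{example}

\begin{example}
Add to the car an odometer $x_4$, with $\dot x_4=u_1$ in continuous time. Introduce the local coordinates and the rotated control
\[
y=x_1+ix_2+e^{ix_3},\qquad \zeta=e^{(x_4+ix_3)/2},\qquad v=(u_1+iu_2)e^{ix_3}.
\]
The point $y$ is the front wheel, as in \cite{ABLMS}. We have $|v|=|u|$, $\dot y=v$ and $\dot\zeta=\frac12v\bar\zeta$. The corresponding system on a time scale,
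\[
y^\Delta=v,\qquad \zeta^\Delta=\tfrac12\,v\,\bar\zeta,
\]
is \eqref{nf} with $d=2$ and $N=1$. So its Hamiltonian is conserved on every uniform grid, and the quantities \eqref{spec}, including the energy, are constant on every time scale.
\end{example}

\begin{remark}
We close with two limits of the results.
\begin{enumerate}
\item The restriction to small extremals cannot be dropped from Theorem~\ref{thm:ham}(i). For the special system $x_j^\Delta=u_jx_j$, $j=1,2$, on a grid of step $1$, the extremal equations say only that $u_j(1+u_j)$ is constant. A large extremal can therefore jump from $u_j$ to $-1-u_j$.
\item The proof of Theorem~\ref{thm:ham}(ii), and the derivation of $\dot E_1=\dot E_2=0$, work for any number of inputs, the conclusion of (ii) being that $H$ does not depend on $x$. The proof of Theorem~\ref{thm:rigid} uses the factorization $H=zw$, and we do not know the classification for three or more inputs.
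\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} A. Agrachev and D. Barilari, Sub-Riemannian structures on 3D Lie groups, \emph{J. Dyn. Control Syst.} 18 (2012), 21--44.

\bibitem{ACP} B. Anerot, J. Cresson and F. Pierret, A time scales Noether's theorem, arXiv:1609.02698.

\bibitem{ABLMS} A. Ardentov, G. Bor, E. Le Donne, R. Montgomery and Yu. Sachkov, Bicycle paths, elasticae and sub-Riemannian geometry, arXiv:2010.04201.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

\bibitem{BD} L. Bourdin and G. Dhar, Continuity/constancy of the Hamiltonian function in a Pontryagin maximum principle for optimal sampled-data control problems with free sampling times, \emph{Math. Control Signals Systems} 31 (2019), 503--544.

\bibitem{BT} L. Bourdin and E. Tr\'elat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales, arXiv:1302.3513.

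\bibitem{GM} Z. Ge and J. E. Marsden, Lie--Poisson Hamilton--Jacobi theory and Lie--Poisson integrators, \emph{Phys. Lett. A} 133 (1988), 134--139.

\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, Berlin, 2006.

\bibitem{HZ} R. Hilscher and V. Zeidan, Weak maximum principle and accessory problem for control problems on time scales, \emph{Nonlinear Anal.} 70 (2009), 3209--3226.

\bibitem{HKR} A. N. W. Hone, V. B. Kuznetsov and O. Ragnisco, B\"acklund transformations for the $sl(2)$ Gaudin magnet, arXiv:nlin/0007041.

\bibitem{MS} A. B. Malinowska and M. R. Sidi Ammi, Noether's theorem for control problems on time scales, \emph{Int. J. Difference Equ.} 9 (2014), no.~1; arXiv:1406.0705.

\bibitem{PS} M. Petrera and Yu. B. Suris, An integrable discretization of the rational $\mathfrak{su}(2)$ Gaudin model and related systems, arXiv:0707.4088.

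\bibitem{RW} M. Rumpf and B. Wirth, Variational time discretization of geodesic calculus, arXiv:1210.2097.

\end{thebibliography}

\end{document}
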